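# A short proof for a two armed bandit type problem

Claude

*Autonomous unpublished manuscript*

A player pulls one of two arms, labeled 0 and 1, at each time $n\ge 1$. Call her choices $X=(X_1,X_2,\dots)$ and set $\bar X_n=(X_1+\cdots+X_n)/n$. At time $n+1$ arm $i$ pays $f_i(\bar X_n)$, where $f_0,f_1:[0,1]\to\mathbf R$ are continuous. Her long-run payoff is

$$Q(X)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n f_{X_{k+1}}(\bar X_k).$$

*Can she gain anything by letting the frequency $\bar X_n$ oscillate?*

Benaïm and Ben Arous proved that she cannot.

**Theorem 1 (Benaïm and Ben Arous, 2003).** *Let $q(x)=xf_1(x)+(1-x)f_0(x)$, and let $Q^*=q(x^*)$ be the maximum of $q$ on $[0,1]$.*

(a) *If $\bar X_n\to x^*$, then $Q(X)=Q^*$.*

(b) *Every sequence $X$ satisfies $Q(X)\le Q^*$.*

This note proves the theorem, and its extension to several arms, in a few lines. Let $y_n$ be the average payoff up to time $n$ and let $V$ be a primitive of $f_0-f_1$. We shall see that, whichever arm is pulled, the bounded quantity $y_n+V(\bar X_n)$ changes in one step by

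$$\frac{q(\bar X_n)-y_n+o(1)}{n+1}.$$

Since the harmonic series diverges, $y_n$ cannot stay above $Q^*$ by a fixed margin. This is part (b).

The original proof smooths the rewards, interpolates the play in logarithmic time, and compares it with a differential equation by means of Gronwall's inequality. The equation is then studied in Lemma 2 of that paper, proved with the help of Hofbauer, where the function $y+V$ is implicit. Pagès (2005) gave an elementary proof, the simplest earlier one we know. He uses the mean value theorem to express the payoff through a weighted sum of increments of $V$. That sum does not telescope, and he controls it with a one-sided version of Kronecker's lemma, proved by Abel summation and a splitting of the resulting sum.

We borrow the function $y+V$ from the first proof and the mean value step from the second. Our contribution is to combine them in discrete time. The increments of $y_n$ and of $V(\bar X_n)$ carry the same weight, so the chosen arm cancels to first order when they are added. Neither the differential equation nor the Kronecker type lemma is then needed, and no other lemma takes their place.

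Section 1 recalls what the theorem means for repeated games. Section 2, which can be read on its own, contains the proof for any finite number of arms. Section 3 gives an explicit example showing that the extra hypothesis made for three or more arms cannot be dropped.

## 1. Playing against fictitious play

Consider a repeated $2\times2$ game in which our player has payoff function $u$, extended to pairs of mixed actions in $[0,1]^2$. Given the past, the two players choose independently. At time $n+1$ the opponent plays 1 with probability $\Psi(\bar X_n)$, where $\Psi:[0,1]\to[0,1]$ is continuous. The following consequence of Theorem 1, and its derivation, are essentially Theorem 3 of Benaïm and Ben Arous (2003).

**Corollary 1.** *Let $x^*$ maximize $u(x,\Psi(x))$, and let $v$ be the maximum. Under any strategy, the lower limit of the player's average payoff is almost surely at most $v$. It almost surely equals $v$ if her actions are independent Bernoulli variables of parameter $x^*$.*

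*Proof:* Put $f_i(x)=u(i,\Psi(x))$, so that $q(x)=u(x,\Psi(x))$, and let $Z_n$ be the opponent's action at time $n$. The variables $u(X_{k+1},Z_{k+1})-f_{X_{k+1}}(\bar X_k)$ are uniformly bounded martingale differences, so their averages tend to 0 almost surely. The lower limit in question is therefore $Q(X)$. Apply Theorem 1, noting that $\bar X_n\to x^*$ almost surely in the Bernoulli case. **QED**

## 2. Proof of Theorem 1

We work directly with $d+1$ arms. Represent them by the canonical basis $S=\{e^0,\dots,e^d\}$ of $\mathbf R^{d+1}$, whose convex hull is the unit simplex $\mathscr P(S)$. Let $f=(f_0,\dots,f_d):\mathscr P(S)\to\mathbf R^{d+1}$ be continuous. When the vector of frequencies is $x$, arm $e^i$ pays $f_i(x)=\langle f(x),e^i\rangle$. For a sequence $X$ in $S$, with averages $\bar X_n\in\mathscr P(S)$, set

$$Q(X)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\langle f(\bar X_k),X_{k+1}\rangle .$$

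Set also $q(x)=\langle f(x),x\rangle$ and $Q^*=\max_{\mathscr P(S)}q$.

Following Benaïm and Ben Arous, say that $f$ has a *gradient structure* if some $C^1$ function $V$, defined near $\{z\in\mathbf R^d: z_i\ge0,\ \sum_i z_i\le1\}$, satisfies

$$\partial_iV(x_1,\dots,x_d)=f_0(x)-f_i(x),\qquad x\in\mathscr P(S),\quad 1\le i\le d.$$

Abbreviate $V(x_1,\dots,x_d)$ to $V(x)$. For $x,x'\in\mathscr P(S)$ the coordinates of $x'-x$ add up to zero, so the mean value theorem reads

$$V(x')-V(x)=-\langle f(\xi),x'-x\rangle\quad\text{for some }\xi\text{ on the segment }[x,x']. \tag{1}$$

**Theorem 2 (Benaïm and Ben Arous, 2003, Theorem 4).**

(a) *If $\bar X_n\to\bar x$, then $Q(X)=q(\bar x)$. In particular $Q(X)=Q^*$ when $\bar x$ maximizes $q$.*

(b) *If $f$ has a gradient structure, every sequence $X$ satisfies $Q(X)\le Q^*$.*

Theorem 1 is the case $d=1$. Identify $x\in[0,1]$ with $(1-x,x)$, and take for $V$ a primitive of any continuous extension of $f_0-f_1$ to $\mathbf R$.

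### Proof of part (a)

By continuity, $\langle f(\bar X_k),X_{k+1}\rangle=\langle f(\bar x),X_{k+1}\rangle+o(1)$. Average over $1\le k\le n$ and use $(X_2+\cdots+X_{n+1})/n\to\bar x$. **QED**

### Proof of part (b)

Let

$$y_n=\frac1n\sum_{k=1}^{n-1}\langle f(\bar X_k),X_{k+1}\rangle,\qquad w_n=y_n+V(\bar X_n).$$

Both sequences are bounded, and $\liminf y_n=Q(X)$ because the omitted term $k=n$ contributes $O(1/n)$. By definition of $y_n$,

$$(n+1)(y_{n+1}-y_n)=\langle f(\bar X_n),X_{n+1}\rangle-y_n .$$

Likewise $(n+1)(\bar X_{n+1}-\bar X_n)=X_{n+1}-\bar X_n$, which is bounded. Hence (1) and the uniform continuity of $f$ give

$$(n+1)\big(V(\bar X_{n+1})-V(\bar X_n)\big)=-\langle f(\bar X_n),X_{n+1}-\bar X_n\rangle+o(1).$$

Adding the last two displays,

$$(n+1)(w_{n+1}-w_n)=q(\bar X_n)-y_n+o(1). \tag{2}$$

If $Q(X)>Q^*$, the right side is eventually below a negative constant. As $\sum 1/(n+1)=\infty$, this forces $w_n\to-\infty$, whereas $w_n$ is bounded. **QED**

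*Remarks:* The proof is now complete. The same argument gives three complements.

• *Finite horizons.* Let $\omega$ be the modulus of continuity of $f$ for the Euclidean norm. The error term in (2) is at most $\varepsilon_n=\sqrt2\,\omega(\sqrt2/(n+1))$ in absolute value. Also $w_m-w_N\le C$ for all $m,N$, where $C=2\max_i\|f_i\|_\infty+\max_{\mathscr P(S)} V-\min_{\mathscr P(S)} V$. Divide (2) by $n+1$ and sum over $m\le n<N$. For every $X$ and all $1\le m<N$ this yields

$$\min_{m\le n<N}y_n\le Q^*+\varepsilon_m+\frac{C}{\log\frac{N+1}{m+1}} .$$

• *Other step sizes.* Both earlier papers mention an extension to weighted averages. Let $\gamma_n\in[0,1]$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Starting from any $\bar X_1\in\mathscr P(S)$ and $y_1\in\mathbf R$, redefine

$$\bar X_{n+1}=\bar X_n+\gamma_{n+1}(X_{n+1}-\bar X_n),\qquad y_{n+1}=y_n+\gamma_{n+1}\big(\langle f(\bar X_n),X_{n+1}\rangle-y_n\big),$$

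and $Q(X)=\liminf y_n$. Then (2) becomes $w_{n+1}-w_n=\gamma_{n+1}(q(\bar X_n)-y_n+o(1))$, and (b) follows as before. For (a), the sequence $z_n=y_n-\langle f(\bar x),\bar X_n\rangle$ satisfies $z_{n+1}=(1-\gamma_{n+1})z_n+\gamma_{n+1}\eta_n$, with $\eta_n=\langle f(\bar X_n)-f(\bar x),X_{n+1}\rangle\to0$. Thus, for $n>m$,

$$|z_n|\le|z_m|\prod_{k=m+1}^n(1-\gamma_k)+\sup_{k\ge m}|\eta_k|,$$

so $z_n\to0$ and $y_n\to q(\bar x)$.

• *The boundary.* Pagès (2005) requires $V$ to be $C^1$ only in the interior of the simplex. This case is covered too. Having a bounded gradient, $V$ is Lipschitz in the interior and extends continuously to the boundary. The identity $V(x')-V(x)=-\int_0^1\langle f(x+t(x'-x)),x'-x\rangle\,dt$ extends with it and implies (1). Apart from boundedness, (1) is the only property of $V$ that we used.

## 3. Three arms without a gradient structure

Using stochastic approximation near an attractor, Benaïm and Ben Arous (2003, Section 3) obtained a class of rewards with no gradient structure for which the bound in (b) fails. One example of this failure can be checked by counting. It combines the rock–paper–scissors payoffs with runs of geometrically growing length, a pattern familiar from Shapley's (1964) example for fictitious play.

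Take $d=2$, read the labels of the arms modulo 3, and let

$$f_i(x)=x_{i-1}-x_{i+1}.$$

Then $q\equiv0$, so $Q^*=0$. Let $X_1=e^0$, and let $X_{k+1}=e^j$ whenever $3^j\le k<3^{j+1}$ with $j\ge0$.

Fix $j\ge1$ and $k$ in this range. Among the first $k$ pulls, arm $j-1$ occurs at least $2\cdot3^{j-1}$ times. Arm $j+1$ has not been pulled after time $3^{j-1}$, so it occurs at most $3^{j-1}$ times. The reward at time $k+1$ is therefore

$$f_j(\bar X_k)\ge\frac{3^{j-1}}{k}>\frac19 .$$

Hence $Q(X)\ge1/9>Q^*$.
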